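# Irreducible Summands: A Proof of Thom's Uniqueness Conjecture for Direct Sums of Germs

Claude

*Autonomous unpublished manuscript*

## Abstract

A *direct sum* of function germs is a sum $f(x)+g(y)$ in disjoint sets of variables. Thom conjectured that an analytic germ has only one finest decomposition of this kind, up to analytic changes of coordinates. We prove the conjecture for every real or complex analytic germ at a critical point, isolated or not. The proof treats it as an *identifiability* problem, with the summands in the role of mechanistically independent factors of a generator that has a single output. We show that, after squares and unused variables are removed, any two decompositions are compatible to first order and have a common refinement. We also show that every formal summand of a convergent germ can be made convergent. Cancellation and uniqueness of roots for direct sums follow.

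## 1 Introduction

Direct sums are a basic way of building singularities from smaller ones. For isolated singularities, the monodromy of $f(x)+g(y)$ is the tensor product of the monodromies of $f$ and $g$ (Sebastiani & Thom, 1971). A nonlinear change of coordinates hides the sum structure, so one may ask whether the summands can still be recovered. Thom conjectured that they can: two decompositions of an analytic germ into summands that split no further should agree up to order and analytic equivalence. We follow the formulation in Buczyńska et al. (2015).

The classical results rely on a grading. Homogeneous forms of degree at least three decompose uniquely, by linear algebra (Harrison, 1975; Kleppe, 2005), and the quasi-homogeneous case has also been treated (see the references in Buczyńska et al., 2015). For a general germ, coordinate changes mix the degrees and the lowest-order form may miss most of the variables. If the singularity is not isolated, no finite jet determines the germ. We know of no earlier proof of the conjecture, even for all isolated singularities.

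A different approach comes from representation learning. Matthes et al. (2025) call latent factors *mechanistically independent of Type $\mathrm H_2$* when the mixed second derivatives of the generator vanish. They compare two factorizations through the Jacobian of the map between them. If a factor of one met two factors of the other, independence would split it, and *irreducibility* forbids this. Their theorem requires the generator to be a local diffeomorphism onto its image. It also requires *separability*: the second derivatives of different factors must span independent subspaces of the output space.

Thom's conjecture is the same question for a scalar generator at a critical point, where neither hypothesis is available. We keep the plan of that argument and supply new proofs of its steps. A weak form of separability survives modulo the Jacobian ideal, but it constrains only infinitesimal symmetries. To compare two arbitrary decompositions, we turn each into a symmetry of thirteen copies of the germ. These two symmetries generate a finite group, and this forces the decompositions to be compatible. Our contributions are the following.

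- We prove Thom's conjecture for all real and complex germs with a critical point, both convergent and formal (Theorem 4).
- For germs without squares or unused variables, we prove that any two formal decompositions have a common refinement. The tangent spaces of the irreducible summands are then canonical (Theorems 2 and 3).
- We prove that a convergent germ which splits formally also splits analytically (Theorem 1).

**Notation.** The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$. Letters such as $x,y$ stand for tuples of variables, $(x)$ is the ideal they generate, and $\mathfrak m$ is the maximal ideal. Ideals and vector fields are formal unless stated otherwise. The Jacobian ideal $J(f)$ is generated by the first partial derivatives of $f$. For a map $\phi$, we write $D\phi_0$ for its differential at the origin and $\phi^*f=f\circ\phi$.

## 2 Direct Sums and Identifiability

This section fixes the objects and reduces the analytic problem to a formal one.

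### 2.1 Germs and Coordinate Changes

A *germ* is a power series $f\in\mathfrak m^2$ in a specified number of variables. Thus the origin is a critical point with value zero. We write $0_t$ for the zero germ in $t$ variables. We work in two categories: in the *analytic* category all series converge, and in the *formal* category they need not.

A *coordinate change* is a tuple of series $\phi$ with $\phi(0)=0$ and $D\phi_0$ invertible. Two germs are *equivalent*, written $f\sim g$, if $f=g\circ\phi$ for some coordinate change. By Artin's approximation theorem, convergent germs that are formally equivalent are analytically equivalent. One symbol therefore serves both categories.

### 2.2 Irreducible Summands

**Definition 1 (Direct sum).** The direct sum $f_1\oplus\dots\oplus f_K$ is the germ $f_1(x_1)+\dots+f_K(x_K)$, where $x_1,\dots,x_K$ are disjoint blocks of variables.

A germ has this form exactly when its mixed second derivatives between different blocks vanish identically. This is Type $\mathrm H_2$ independence of the blocks.

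**Definition 2 (Reducibility).** A germ in at least one variable is *reducible*, in a given category, if it is equivalent to $g\oplus h$ for germs $g,h$ of that category, each in at least one variable. Otherwise it is *irreducible*.

By induction on the number of variables, every germ is equivalent to a sum of irreducible ones.

**Definition 3 (Decomposable change).** A coordinate change between two systems of $K$ blocks is *decomposable* if, for some permutation $\sigma$, its output block $\sigma(i)$ depends only on the input block $i$.

### 2.3 Identifiability

We ask whether a germ determines its irreducible summands. A priori the answer could depend on the category, because an analytically irreducible germ might split into divergent series. Artin's theorem does not exclude this directly, since it does not preserve the requirement that unknown series depend on disjoint variables.

**Theorem 1 (Convergence of summands).** *Let $F$ be a convergent germ, and suppose that $F\sim h\oplus k$ for formal germs $h,k$. Then $h$ and $k$ are equivalent to convergent germs. In particular, a convergent germ is analytically irreducible if and only if it is formally irreducible.*

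The proof, in Appendix A.2, exchanges the summand $k$ between two copies of $F$. This is a formal symmetry of $F\oplus F$, and symmetries can be approximated by convergent ones. From now on we may work with formal series.

## 3 Identifiability via Independent Summands

We first remove the summands whose position is ambiguous. We then compare two decompositions of what remains, first on the tangent space and afterwards to all orders.

### 3.1 Identifiability of the Essential Part

Squares can be rotated into each other, and unused variables can be mixed freely. The next definition excludes both.

**Definition 4 (Essential germ).** The space of *null directions* of $f$ is
$$N(f)=\{\xi(0):\ \xi\text{ is a vector field with }\xi f=0\}.$$
The germ $f$ is *essential* if $f\in\mathfrak m^3$ and $N(f)=0$.

**Proposition 1 (Essential part).** *In either category:*

1. *$N(f\oplus g)=N(f)\oplus N(g)$. Hence $f\oplus g$ is essential if and only if $f$ and $g$ are.*
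2. *Every germ is equivalent to $e\oplus 0_t\oplus q$, with $e$ essential and $q$ a nondegenerate quadratic form.*
3. *The number $t$ and the equivalence classes of $e$ and $q$ are determined by the germ.*

Any of the three parts may have no variables. The statement about $q$ is the classical splitting lemma. Appendix A.1 gives a proof for completeness.

### 3.2 Identifiability to First Order

Let $F$ be a germ on $V=\mathbb K^n$. A decomposition $F=(f_1\oplus\dots\oplus f_K)\circ\alpha$ has *tangent projections*
$$P_i=(D\alpha_0)^{-1}E_i\,D\alpha_0,$$
where $E_i$ is the coordinate projection onto the $i$-th block.

**Theorem 2 (First-order compatibility).** *Let $F$ be essential. If $P$ and $Q$ are tangent projections of two decompositions of $F$, then $PQ=QP$.*

The idea is as follows. In a sum of thirteen copies of $F$, either decomposition lets us permute the copies of one summand cyclically while fixing the rest. On a suitable subspace, the two resulting symmetries act as $I+(\zeta-1)P$ and $I+(\zeta-1)Q$, where $\zeta=e^{2\pi i/13}$. They generate a finite group, because infinitesimal symmetries cannot mix the copies to first order. Elements of a finite group that are this close to the identity commute. The details are in Appendix A.3.

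### 3.3 Identifiability to All Orders

By Theorem 2, two decompositions with projections $P_i$ and $Q_j$ cut $V$ into a grid of subspaces $V_{ij}=P_iQ_jV$. One decomposition separates the rows and the other separates the columns. The germ itself splits along this grid.

**Theorem 3 (Common refinement).** *Let $f=f_1\oplus\dots\oplus f_K$ and $g=g_1\oplus\dots\oplus g_L$ be essential formal germs with $f=g\circ\phi$.*

1. *There are formal germs $h_{ij}$, possibly in no variables, with $f_i\sim\bigoplus_jh_{ij}$ and $g_j\sim\bigoplus_ih_{ij}$.*
2. *If all $f_i$ and $g_j$ are irreducible, then $K=L$ and there is a decomposable change $\chi$ with $f=g\circ\chi$ and $D\chi_0=D\phi_0$.*

Part 2 says in particular that $D\phi_0$ has exactly one nonzero block in each block row and each block column. This is the Jacobian structure obtained in Theorem 5 of Matthes et al. (2025), here for a scalar function at a critical point and without separability. The proof is in Appendix A.4.

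### 3.4 Identifiability of Arbitrary Germs

**Theorem 4 (Thom's conjecture).** *Work over $\mathbb R$ or $\mathbb C$, in the analytic or the formal category. Suppose that*
$$f_1\oplus\dots\oplus f_K\ \sim\ g_1\oplus\dots\oplus g_L$$
*and that all summands are irreducible. Then $K=L$, and $f_i\sim g_{\sigma(i)}$ for all $i$, for some permutation $\sigma$.*

The equivalences between the summands assemble into a decomposable change. Composing it with the inverse of the given equivalence yields a symmetry of the germ that carries one decomposition to the other. The proof is in Appendix A.5.

## 4 Discussion

### 4.1 Cancellation and Roots

Theorem 4 says that equivalence classes of germs form a free commutative monoid under $\oplus$. Comparing multiplicities of irreducible summands gives the following.

**Corollary 1.** *If $f\oplus h\sim g\oplus h$, then $f\sim g$. If $f^{\oplus r}\sim g^{\oplus r}$ for some $r\geq1$, then $f\sim g$.*

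The result also covers the smooth germs of catastrophe theory. Say that a smooth or formal germ has *finite codimension* if the Jacobian ideal of its Taylor series does.

**Corollary 2.** *Theorem 4 holds for real $C^\infty$ germs of finite codimension, with $C^\infty$ coordinate changes.*

### 4.2 Summands as Graph Components

In a given coordinate system, join two coordinates when the corresponding mixed second derivative of $F$ is not identically zero. This is a version of the graph used by Matthes et al. (2025), and its connected components give a direct sum.

If $F$ has $K$ irreducible summands, Theorem 4 shows that no coordinate system produces more than $K$ components. Splitting components one at a time, for as long as possible, always ends with exactly $K$, whatever choices are made on the way.

### 4.3 Scope and Limitations

The assumption of a critical point is necessary, and so is characteristic zero (Example 1). Theorem 2 needs an essential germ (Example 2). In Theorem 3, the given change $\phi$ need not itself be decomposable, because a scalar function has nonlinear symmetries that mix its summands (Example 3). We make no claim about $C^\infty$ germs of infinite codimension.

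## 5 Related Work

The closest results on direct sums are the graded ones cited in the introduction. Buczyńska et al. (2015) discuss them together with Thom's conjecture, and give criteria for a form to be a direct sum.

A neighbouring problem concerns Cartesian products of spaces. Horst (1987) proved cancellation for Artinian local algebras. Hauser & Müller (1990) proved cancellation for analytic space germs, and unique factorization for formal and algebraic ones; see Hajra & Upmanyu (2026) for a recent application. The critical scheme of $f\oplus g$ is the product of the critical schemes of $f$ and $g$. However, a factor of the critical scheme need not come from a summand (Example 4), and we do not use these theorems.

In representation learning, additive generators were studied by Lachapelle et al. (2023) under a linear independence condition on derivatives that needs several outputs. Matthes et al. (2025) weaken that condition and pair it with irreducibility. Our proof follows their plan but invokes none of their theorems.

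Three further ideas are borrowed. The link between commuting projections and common refinements is classical in universal algebra (Chang et al., 1964). The perturbation step in Lemma 1 is a form of the implicit function theorem of Tougeron (1968). Lemma 4 is a case of the commutator argument in the Bieberbach–Frobenius proof of Jordan's theorem (Frobenius, 1911).

## 6 Conclusion

An analytic function near a critical point determines its irreducible summands, as Thom conjectured. When the germ has no squares or unused variables, it also determines their tangent spaces. No grading, finite determinacy or genericity is needed. Whether uniqueness persists for smooth germs of infinite codimension is left open.

## References

- V. I. Arnold, S. M. Gusein-Zade and A. N. Varchenko. *Singularities of Differentiable Maps, Volume I*. Birkhäuser, 1985.
- M. Artin. On the solutions of analytic equations. *Invent. Math.* 5, 1968.
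- W. Buczyńska, J. Buczyński, J. Kleppe and Z. Teitler. Apolarity and direct sum decomposability of polynomials. *Michigan Math. J.* 64, 2015. arXiv:1307.3314.
- C. C. Chang, B. Jónsson and A. Tarski. Refinement properties for relational structures. *Fund. Math.* 55, 1964.
- G. Frobenius. Über den von L. Bieberbach gefundenen Beweis eines Satzes von C. Jordan. *Sitzungsber. Preuss. Akad. Wiss.*, 1911.
- B. Hajra and M. Upmanyu. Generalized Zariski cancellation for Brieskorn–Pham varieties. arXiv:2606.26890, 2026.
- D. K. Harrison. A Grothendieck ring of higher degree forms. *J. Algebra* 35, 1975.
- H. Hauser and G. Müller. The cancellation property for direct products of analytic space germs. *Math. Ann.* 286, 1990.
- C. Horst. A cancellation theorem for Artinian local algebras. *Math. Ann.* 276, 1987.
- Yu. Ilyashenko and S. Yakovenko. *Lectures on Analytic Differential Equations*. AMS, 2008.
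- J. Kleppe. *Additive Splittings of Homogeneous Polynomials*. PhD thesis, University of Oslo, 2005.
- S. Lachapelle, D. Mahajan, I. Mitliagkas and S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.
- J. N. Mather. Stability of $C^\infty$ mappings III: finitely determined map-germs. *Publ. Math. IHÉS* 35, 1968.
- S. Matthes, Z. Han and H. Shen. Mechanistic independence: a principle for identifiable disentangled representations. arXiv:2509.22196, 2025.
- M. Sebastiani and R. Thom. Un résultat sur la monodromie. *Invent. Math.* 13, 1971.
- J.-C. Tougeron. Idéaux de fonctions différentiables I. *Ann. Inst. Fourier* 18, 1968.

## A Proofs

We use the following standard facts.

**(F1) Approximation** (Artin, 1968). Let $\Phi(x,y)$ be a finite system of convergent series over $\mathbb K$. If $\Phi(x,\hat y(x))=0$ for formal series $\hat y$ with $\hat y(0)=0$, then for every $d$ there is a convergent solution congruent to $\hat y$ modulo $\mathfrak m^d$.

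**(F2) Artin–Rees.** For every ideal $J\subseteq\mathbb K[[x]]$ there is $c\geq0$ such that $J\cap\mathfrak m^d\subseteq\mathfrak m^{d-c}J$ for all $d\geq c$. Every ideal is closed in the $\mathfrak m$-adic topology.

**(F3) Logarithms** (Ilyashenko & Yakovenko, 2008, §3). The operators $\phi^*$ with $D\phi_0=I$ are exactly the operators $e^\xi$, where $\xi$ is a formal vector field with coefficients in $\mathfrak m^2$. Such a $\xi$ raises the order of every series. Hence $e^\xi f-f$ and $\xi f$ have the same lowest-order form, and one vanishes if and only if the other does.

**(F4) Normal forms** (see Arnold et al., 1985; Ilyashenko & Yakovenko, 2008). In both categories, every germ is equivalent to $h\oplus q$ with $h\in\mathfrak m^3$ and $q$ a nondegenerate quadratic form. In both categories, a vector field that is nonzero at the origin equals $\partial/\partial x_1$ in suitable coordinates.

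By the chain rule, $f=g\circ\phi$ implies $J(f)=\phi^*J(g)$ and $D\phi_0\,N(f)=N(g)$. In particular, being essential is invariant under equivalence.

### A.1 Proof of Proposition 1

Suppose that $u_1,\dots,u_s\in\mathfrak m$ have independent differentials at the origin. The quotient by $(u)$ is then a power series ring, so the *restriction* of a germ to $\{u=0\}$ is defined up to equivalence. If the germ and $u$ converge, the restriction has a convergent representative, by the implicit function theorem.

**Lemma 1 (Recovering a summand from a slice).** *Let $F=h(x)+k(y)$ be a formal germ with $h\in\mathfrak m^3$ and $y=(y_1,\dots,y_s)$. Let $u_1,\dots,u_s\in(y)+J(F)$ have independent differentials at the origin. Then the restriction of $F$ to $\{u=0\}$ is equivalent to $h$.*

*Proof.* Write $u=A(x,y)\,y+u(x,0)$. Since $\nabla k(0)=0$, the entries of $u(x,0)$ lie in $J(h)\subseteq\mathfrak m^2$. Hence $A(0)$ is invertible, and $\{u=0\}$ is a graph $y=w(x)$. The identity $w=-A(x,w)^{-1}u(x,0)$ shows that the entries of $w$ lie in $J(h)$.

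The restriction of $F$ is $h+k(w)$. Because $k\in\mathfrak m^2$, we have $k(w)\in J(h)^2$. So $k(w)=\nabla h^{\top}E(x)\nabla h$ for some matrix of series $E$.

By Taylor's formula,
$$h(x+v)=h(x)+\nabla h(x)^{\top}v+v^{\top}S(x,v)\,v,$$
where $S$ is symmetric and $S(0,0)=0$, since $h\in\mathfrak m^3$. Consider the matrix equation
$$M+M^{\top}S\bigl(x,M\nabla h(x)\bigr)M=E(x).$$
At $x=0$ its left side is identically $M$. The implicit function theorem therefore gives a solution $M(x)$ with $M(0)=E(0)$.

For $v=M\nabla h$ we obtain $h(x+v)=h+k(w)$. The entries of $v$ lie in $\mathfrak m^2$, so $x\mapsto x+v$ is a coordinate change. ∎

*Proof of Proposition 1.* (1) The inclusion $N(f)\oplus N(g)\subseteq N(f\oplus g)$ is clear. Conversely, suppose that
$$a(x,y)\cdot\nabla f(x)+b(x,y)\cdot\nabla g(y)=0.$$
Setting $y=0$ gives $a(x,0)\cdot\nabla f=0$, so $a(0)\in N(f)$. In the same way $b(0)\in N(g)$.

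(2) By (F4), the germ is equivalent to $h\oplus q$ with $h\in\mathfrak m^3$. If $N(h)\neq0$, choose $\xi$ with $\xi h=0$ and $\xi(0)\neq0$. When $h$ converges, (F1) lets us take $\xi$ convergent, with the same value at the origin. Straightening $\xi$ gives $h\sim h'\oplus0_1$. Repeat until no null direction remains.

(3) It suffices to treat the formal category. Let
$$F=h(x)+q(y)=\bigl(h'(x')+q'(y')\bigr)\circ\phi,\qquad h,h'\in\mathfrak m^3.$$
Comparing the quadratic parts modulo their radicals gives $q\sim q'$. In particular, $y$ and $y'$ have the same length.

As $q'$ is nondegenerate, the series $u=y'\circ\phi$ lie in $J(F)$. They have independent differentials, and the restriction of $F$ to $\{u=0\}$ is equivalent to $h'$. Lemma 1 gives $h\sim h'$.

It remains to consider $e\oplus0_t=(e'\oplus0_{t'})\circ\psi$ with $e,e'$ essential. By (1), $D\psi_0$ maps $0\oplus\mathbb K^t$ onto $0\oplus\mathbb K^{t'}$. Hence $t=t'$, and $D\psi_0$ induces an isomorphism of the quotients by these subspaces. If $\psi_1$ denotes the first block of $\psi$, then $x\mapsto\psi_1(x,0)$ is a coordinate change, and $e(x)=e'(\psi_1(x,0))$. ∎

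### A.2 Proof of Theorem 1

The next lemma takes the place of separability.

**Lemma 2 (Separation of variables).** *Let $F=h(x)+k(y)$ be essential, and let $\xi=a\cdot\partial_x+b\cdot\partial_y$ satisfy $\xi F=0$. Then the entries of $a(0,y)$ lie in $J(k)$. Consequently:*

1. *The linear part of $a$ involves only $x$.*
2. *$\xi$ maps the ideal $(x)+J(F)$ into itself.*

*Proof.* Let $\lambda$ be any linear functional on $\mathbb K[[y]]$ that vanishes on $J(k)$. Define
$$\Lambda\Bigl(\sum_\alpha c_\alpha(y)\,x^\alpha\Bigr)=\sum_\alpha\lambda(c_\alpha)\,x^\alpha .$$
This map is $\mathbb K[[x]]$-linear, and it annihilates $b\cdot\nabla k$. Applying it to $\xi F=0$ gives $\Lambda(a)\cdot\nabla h=0$.

Since $N(h)=0$, the constant term of $\Lambda(a)$ vanishes. That constant term is $\lambda(a(0,y))$. As $\lambda$ was arbitrary, the entries of $a(0,y)$ lie in $J(k)$.

Statement 1 follows from $J(k)\subseteq\mathfrak m^2$. For statement 2, the entries of $\xi x=a$ lie in $(x)+J(F)$. Moreover, each coordinate derivative $\partial$ satisfies $\xi(\partial F)=[\xi,\partial]F\in J(F)$. ∎

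*Proof of Theorem 1.* By symmetry, it is enough to treat $h$.

**Step 1.** *We may assume that $F$ is essential.*

By Proposition 1, $F$ has a convergent essential part, and this is equivalent to the sum of the essential parts of $h$ and $k$. The other two parts of $h$ are polynomials. So it suffices to treat the essential parts.

**Step 2.** *The ideal in Lemma 1 has convergent generators.*

Let $z$ be coordinates in which $F$ converges, and let $(x,y)$ be formal coordinates with $F=h(x)+k(y)$. Take a second copy with coordinates $z'$ and $(x',y')$. Put $G=F(z)+F(z')$, which is essential.

Let $\tau$ be the formal symmetry of $G$ that exchanges $y$ and $y'$ and fixes $x$ and $x'$. By (F1), there is a coordinate change $\psi$, convergent in $(z,z')$, with $G\circ\psi=G$ and $D\psi_0=D\tau_0$. Write $\psi=\tau\circ\nu$. Then $\nu$ preserves $G$ and $D\nu_0=I$. By (F3), $\nu^*=e^\xi$ with $\xi G=0$.

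The ideal
$$\mathcal I=(z')+J(G)=(x',y')+J(G)$$
has convergent generators, and therefore so does $\psi^*\mathcal I$.

Apply Lemma 2 to the summand $h(x')+k(y)$ of $G$. It shows that $\xi$ preserves $\tau^*\mathcal I=(x',y)+J(G)$. Since ideals are closed, both $e^{\xi}$ and $e^{-\xi}$ preserve it. Hence
$$\psi^*\mathcal I=\nu^*\tau^*\mathcal I=(x',y)+J(G).$$
It follows that $\mathcal I+\psi^*\mathcal I=(y)+(z')+J(G)$ has convergent generators. Setting $z'=0$, we find that $(y)+J(F)\subseteq\mathbb K[[z]]$ has convergent generators.

**Step 3.** *A convergent slice recovers $h$.*

Because $J(F)\subseteq\mathfrak m^2$, the differentials of these generators at the origin span the same space as $dy_1,\dots,dy_s$. Choose $s$ generators $u_1,\dots,u_s$ with independent differentials. The restriction of $F$ to $\{u=0\}$ is convergent, and it is equivalent to $h$ by Lemma 1.

Finally, if a convergent germ is formally reducible, it is formally equivalent to a nontrivial sum of convergent germs. By (F1), it is analytically reducible. The converse is immediate. ∎

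### A.3 Proof of Theorem 2

**Lemma 3 (Symmetries are almost block diagonal).** *Let $G=G_1\oplus\dots\oplus G_r$ be an essential germ over $\mathbb C$. In the group*
$$\mathcal L=\{D\phi_0:\ \phi\text{ is a formal coordinate change with }G\circ\phi=G\},$$
*the block-diagonal matrices form a subgroup of finite index.*

*Proof.* By (F2), choose $d\geq2$ with $J(G)\cap\mathfrak m^d\subseteq\mathfrak m^2J(G)$. Let $\mathcal A$ be the group of automorphisms of the finite-dimensional algebra $\mathbb C[[x]]/\mathfrak m^d$ that fix the class of $G$. This is a linear algebraic group, so its identity component $\mathcal A^0$ has finite index.

An element of its Lie algebra is a derivation that preserves the maximal ideal and annihilates the class of $G$. It is induced by a polynomial vector field $\xi$ with $\xi(0)=0$ and $\xi G\in\mathfrak m^d$. By the choice of $d$, there is a vector field $\eta$ with coefficients in $\mathfrak m^2$ such that $\xi G=\eta G$.

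The field $\xi-\eta$ annihilates $G$ and has the same linear part as $\xi$. Lemma 2, applied to each block in turn, shows that this linear part is block diagonal. Since $\mathcal A^0$ is generated by exponentials, it acts block diagonally on $\mathfrak m/\mathfrak m^2$.

The symmetries $\phi$ for which $\phi^*$ induces an element of $\mathcal A^0$ form a subgroup of finite index. The action of $\phi^*$ on $\mathfrak m/\mathfrak m^2$ is the transpose of $D\phi_0$, and the claim follows. ∎

**Lemma 4 (Commutator argument).** *Let $P,Q$ be idempotent endomorphisms of a finite-dimensional complex vector space, and let $\zeta=e^{2\pi i/13}$. If $I+(\zeta-1)P$ and $I+(\zeta-1)Q$ lie in a finite linear group $\Gamma$, then $PQ=QP$.*

*Proof.* Choose a $\Gamma$-invariant Hermitian inner product and use the operator norm. Put $\varepsilon=|\zeta-1|$, so that $\varepsilon<2\pi/13<1/2$.

Let $\mathcal R$ be the set of idempotents $R$ such that $U_R=I+(\zeta-1)R$ lies in $\Gamma$. This set is finite, contains $P$ and $Q$, and is stable under conjugation by $\Gamma$. Its members are orthogonal projections, because a unitary map has orthogonal eigenspaces.

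Suppose that some $R\in\mathcal R$ does not commute with $P$. Among these, choose one with $\|[R,P]\|$ minimal, and set $R'=U_RPU_R^{-1}\in\mathcal R$. Then $R'-P=(\zeta-1)[R,P]\,U_R^{-1}$, so
$$0<\|R'-P\|=\varepsilon\,\|[R,P]\|\leq2\varepsilon<1. \tag{1}$$
Furthermore,
$$\|[R',P]\|=\|[R'-P,P]\|\leq2\varepsilon\,\|[R,P]\|<\|[R,P]\|.$$
By minimality, $R'$ commutes with $P$. But the difference of two commuting orthogonal projections has norm $0$ or $1$, which contradicts (1). ∎

*Proof of Theorem 2.* A complex vector field annihilates a real germ exactly when its real and imaginary parts do. So a real essential germ stays essential over $\mathbb C$, and we may assume $\mathbb K=\mathbb C$.

The germ $G=F^{\oplus13}$ on $V\otimes\mathbb C^{13}$ is essential by Proposition 1. Write each copy of $F$ in the coordinates of the first decomposition. Permute the thirteen copies of the summand belonging to $P$ cyclically, and fix all other variables. This is a symmetry of $G$ with linear part
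$$A=P\otimes C+(I-P)\otimes I,$$
where $C$ is the cyclic shift of $\mathbb C^{13}$. In the same way, the second decomposition gives a symmetry with linear part
$$B=Q\otimes C+(I-Q)\otimes I.$$

Both $A$ and $B$ fix every vector $(v,\dots,v)$. A matrix that fixes all these vectors and is block diagonal with respect to the thirteen copies of $V$ is the identity. By Lemma 3, the group generated by $A$ and $B$ is therefore finite.

Choose $w\neq0$ with $Cw=\zeta w$. The subspace $V\otimes w$ is invariant under this group, and $A$ and $B$ act on it as $I+(\zeta-1)P$ and $I+(\zeta-1)Q$. Lemma 4 gives $PQ=QP$. ∎

### A.4 Proof of Theorem 3

Write $f\approx g$ if $f=g\circ\phi$ for a formal change with $D\phi_0=I$. Given a partition of the variables into blocks, let $g|_i$ be the series obtained from $g$ by setting all variables outside block $i$ to zero.

**Lemma 5 (Correcting one degree).** *Let $f=\bigoplus_if_i$ be a formal germ, and let $c$ be a constant as in (F2) for all the ideals $J(f_i)$. Suppose that $g\approx f$ and $g\equiv f\pmod{\mathfrak m^d}$. Then each block has a coordinate change $\theta_i$ such that*
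$$f_i\circ\theta_i\equiv g|_i\pmod{\mathfrak m^{d+1}},\qquad\theta_i\equiv\mathrm{id}\pmod{\mathfrak m^{\max(2,\,d-c)}}.$$

*Proof.* By (F3), $g=e^\xi f$ for a field $\xi$ with coefficients in $\mathfrak m^2$, and
$$\xi f\in\mathfrak m^d,\qquad\xi f\equiv g-f\pmod{\mathfrak m^{d+1}}.$$
Let $\xi_i$ consist of the components of $\xi$ along block $i$, with all other variables set to zero. Since $\nabla f_l(0)=0$ for every $l$, we have $(\xi f)|_i=\xi_if_i$. Hence
$$\xi_if_i\in J(f_i)\cap\mathfrak m^d,\qquad\xi_if_i\equiv g|_i-f_i\pmod{\mathfrak m^{d+1}}.$$
If $d-c>2$, use (F2) to replace $\xi_i$ by a field with coefficients in $\mathfrak m^{d-c}$, without changing $\xi_if_i$. Define $\theta_i$ by $\theta_i^*=e^{\xi_i}$. Then $f_i\circ\theta_i\equiv f_i+\xi_if_i\equiv g|_i$ modulo $\mathfrak m^{d+1}$. ∎

*Proof of Theorem 3.*

**Step 1.** *The variables form a grid.*

Replace $g$ by $g\circ D\phi_0$. Now $f$ and $g$ are series on the same space $V$, and $f\approx g$. They are direct sums along the images of the tangent projections $P_i$ and $Q_j$, respectively.

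By Theorem 2, $V=\bigoplus_{i,j}V_{ij}$ with $V_{ij}=P_iQ_jV$. Choose linear coordinates $x_{ij}$ on each cell $V_{ij}$. Then $f_i$ depends only on the variables in row $i$, and $g_j$ depends only on those in column $j$.

**Step 2.** *The two sums can be made to agree to any order.*

For $d\geq3$ we construct a sum along rows $f^{(d)}=\bigoplus_if_i^{(d)}$ and a sum along columns $g^{(d)}=\bigoplus_jg_j^{(d)}$ such that
$$f_i^{(d)}\approx f_i,\qquad g_j^{(d)}\approx g_j,\qquad f^{(d)}\equiv g^{(d)}\pmod{\mathfrak m^d}. \tag{2}$$
The first two conditions imply $f^{(d)}\approx g^{(d)}$. Fix one constant $c$ as in (F2) for all $J(f_i)$ and $J(g_j)$. Coordinate changes preserve the powers of $\mathfrak m$, so $c$ also works for all equivalent germs.

Since $f,g\in\mathfrak m^3$, we can start with $f^{(3)}=f$ and $g^{(3)}=g$. Given (2), put
$$s=\sum_ig^{(d)}\big|_{\text{row }i}.$$
Because $g^{(d)}$ is a sum along columns, $s$ is a sum of series that each involve a single cell. Also $s\equiv f^{(d)}\pmod{\mathfrak m^d}$, by (2).

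Apply Lemma 5 to the rows of $f^{(d)}$, with $g^{(d)}$ as the second germ. It gives $f^{(d+1)}$ with
$$f^{(d+1)}\equiv s\pmod{\mathfrak m^{d+1}}.$$
In particular, $f^{(d+1)}\equiv g^{(d)}\pmod{\mathfrak m^d}$, and we still have $f^{(d+1)}\approx g^{(d)}$.

Now apply Lemma 5 to the columns of $g^{(d)}$, with $f^{(d+1)}$ as the second germ. It gives $g^{(d+1)}$ with
$$g^{(d+1)}\equiv\sum_jf^{(d+1)}\big|_{\text{column }j}\equiv\sum_js\big|_{\text{column }j}=s\pmod{\mathfrak m^{d+1}}.$$
Thus (2) holds for $d+1$.

**Step 3.** *The limit splits along the cells.*

The changes used at stage $d$ agree with the identity modulo $\mathfrak m^{\max(2,d-c)}$. Their compositions therefore converge $\mathfrak m$-adically, in each row and each column, to changes with linear part $I$. We obtain limits $f_i^{(\infty)}\approx f_i$ and $g_j^{(\infty)}\approx g_j$ with
$$\sum_if_i^{(\infty)}=\sum_jg_j^{(\infty)}.$$
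Every monomial of this series involves only one row and only one column. So the series equals $\sum_{i,j}h_{ij}(x_{ij})$, and
$$f_i\approx\sum_jh_{ij},\qquad g_j\approx\sum_ih_{ij}.$$
This proves part 1.

**Step 4.** *Irreducibility leaves one cell in each row and column.*

If a row contained two nonzero spaces $V_{ij}$, Step 3 would show that $f_i$ is reducible. The same holds for columns. Every row and every column is nonzero, so $K=L$ and the nonzero cells are $V_{i,\sigma(i)}$ for a permutation $\sigma$.

It follows that $f_i\approx h_{i,\sigma(i)}\approx g_{\sigma(i)}$. Write $f_i=g_{\sigma(i)}\circ\chi_i$, where $\chi_i$ has linear part $I$. Undoing the substitution in Step 1, we find that $\chi=D\phi_0\circ(\chi_1,\dots,\chi_K)$ is decomposable and satisfies $f=g\circ\chi$ and $D\chi_0=D\phi_0$. ∎

### A.5 Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* Consider the formal category first. By Proposition 1(2) and diagonalization of quadratic forms, an irreducible germ is essential, or is $0_1$, or is equivalent to $\pm x^2$ in one variable.

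Collect the summands of each kind on both sides. By Proposition 1(1), this puts both sides in the form $e\oplus0_t\oplus q$. Proposition 1(3) lets us compare the three parts separately.

- The number of summands $0_1$ is $t$ on both sides.
- The square summands are determined by the rank of $q$ over $\mathbb C$, and by its rank and signature over $\mathbb R$.
- The essential summands agree up to order and equivalence, by Theorem 3(2).

In the analytic category, Theorem 1 shows that all $f_i$ and $g_j$ are formally irreducible. The formal case then gives formal equivalences $f_i\sim g_{\sigma(i)}$, and (F1) makes them analytic. ∎

*Proof of Corollary 2.* A smooth or formal germ of finite codimension is finitely determined: it is equivalent to every germ with the same jet of sufficiently high order (Mather, 1968; Tougeron, 1968). Taking Taylor series is therefore a bijection between smooth and formal equivalence classes of finite codimension, and it respects direct sums.

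The quotient $\mathbb R[[x,y]]/J(f\oplus g)$ maps onto $\mathbb R[[x]]/J(f)$, so summands of a germ of finite codimension also have finite codimension. Hence the bijection preserves irreducibility, and the formal case of Theorem 4 applies. ∎

## B Examples

**Example 1 (Critical point and characteristic).** At a regular point, the function $x+y^r$ is equivalent to $x\oplus0_1$ for every $r\geq2$, so the second summand cannot be recovered. In characteristic $p$, we have $x^p+y^p=(x+y)^p\sim x^p\oplus0_1$.

**Example 2 (Inessential germs).** Every orthonormal frame of $\mathbb R^2$ decomposes $x^2+y^2$. The tangent projections of two frames at angle $\pi/4$ do not commute, although the summands are equivalent.

**Example 3 (Nonlinear mixing).** The field $y^2\partial_x-x^2\partial_y$ annihilates $x^3+y^3$. Its time-one map is a symmetry of the form
$$(x,y)\mapsto(x+y^2+\cdots,\ y-x^2+\cdots).$$
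This map is not decomposable, but its differential at the origin is, as Theorem 3 requires.

**Example 4 (The critical scheme can split further).** Let $g=x^5+y^5+x^3y^3$ and $f=(1+t)\,g$. Then $J(f)=(g,g_x,g_y)$, so the critical scheme of $f$ has the $t$-line as a factor.

Nevertheless, $f$ is essential. Suppose that $(1+t)(a_1g_x+a_2g_y)+bg=0$. The terms of degree four give $a_1(0)=a_2(0)=0$. If $b(0)\neq0$, setting $t=0$ gives $g\in J(g)$, and hence
$$x^3y^3=xg_x+yg_y-5g\in J(g).$$
This is false. The lowest-order forms $5x^4,5y^4$ of $g_x,g_y$ are a regular sequence, so the lowest-order form of any element of $J(g)$ lies in $(x^4,y^4)$.

Every summand of $f$ in at least one variable is thus a nonzero element of $\mathfrak m^3$, and its critical scheme is singular. So the line factor does not come from a summand.
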